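# Budgeting over Any Matroid in Expected Polynomial Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of a most profitable basis of a matroid subject to a fixed number of budgets. When the matroid is given by an independence oracle, no pseudopolynomial algorithm exists, even for one budget.

It is shown that independent Gaussian noise of any fixed size, added to bounded profits and weights, makes the problem easy for every matroid. All Pareto-optimal bases can be listed in an expected polynomial number of arithmetic operations and oracle calls. Moreover, ordinary best-bound branch-and-bound builds a tree of expected polynomial size, whatever the budgets and the branching variables. The degree of the polynomial depends on the noise level and the number of budgets.

Both results follow from a bound on all moments of the size of a core. Oracle lower bounds show that the running time cannot be polynomial in the inverse noise level, that perturbing only the profits is insufficient, and that Gaussian noise cannot be replaced by uniform noise.

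**Subject Classification:**
Programming, integer, algorithms: branch-and-bound, core problems;
Analysis of algorithms: smoothed analysis, matroids.

## 1 Introduction

Let $E$ be a set of $n\ge2$ *projects*, where project $e$ has a *profit* $p_e$ and $d$ *weights* $w^1_e,\dots,w^d_e$. The admissible selections are the bases of a matroid $M$ on $E$, given by an independence oracle. Writing $p(B)=\sum_{e\in B}p_e$, the *Matroid Budgeting Problem* (MBP) is

$$\begin{array}{ll}\text{maximize}&p(B)\\ \text{subject to}&w^i(B)\le b_i,\quad i=1,\dots,d,\\ &B\text{ is a basis of }M.\end{array}\tag{1}$$

For a partition matroid and $d=1$ this is the standard form of Pisinger's budgeting problem with bounded multiple-choice constraints (BBMC) [16]. Graphic matroids give constrained spanning trees, and transversal matroids allow a project to be eligible for several classes.

Pisinger solves the continuous BBMC by greedy computations and then searches a small *core* around the continuous solution. On random data he observes that the integer problem is often hardly more expensive than the continuous one. Greedy computations work in every matroid, but his integer step uses dynamic programming over the classes. This step has no general substitute, since MBP has no pseudopolynomial oracle algorithm [7]. We ask whether the core is nevertheless so small that it can simply be listed.

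Put $D=d+1$ and assume that

$$v_e=(p_e,-w^1_e,\dots,-w^d_e)=\mu_e+\sigma g_e,\qquad \mu_e\in[-1,1]^D,\tag{2}$$

where the $g_e$ are independent standard Gaussian vectors. The matroid and the means are fixed before the noise is drawn. The budgets may be chosen afterwards. A basis $B$ is *Pareto-optimal* if no basis $B'$ has $v(B')\ge v(B)$ and $v(B')\neq v(B)$. Operations on real numbers have unit cost.

**Theorem 1** For every $d\ge1$ and $\sigma>0$ there is a constant $C$ such that the following holds under (2), for all matroids and all means.

(a) A deterministic algorithm lists all Pareto-optimal bases, and thus solves (1) for all budgets, with an expected number of at most $n^C$ operations and oracle calls.

(b) Consider best-bound branch-and-bound for (1), with bounds from the continuous relaxation over the basis polytope and with branching on single variables. The largest tree, over all budgets and all choices of branching variables, has expected size at most $n^C$.

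Part (a) extends to independent sets, and to BBMC with "at most" and "at least" constraints, because the admissible sets of each cardinality are the bases of a matroid. Both parts cover 0-1 programs with Gaussian-perturbed columns and a fixed number of rows: write each column as the difference of two independent Gaussian vectors, let these form a class from which one is chosen, and shift the budgets.

**Theorem 2** Let $d=1$, with means in $[0,1]$ for profits and weights, and let $\ell$ be even and tend to infinity. In each of the following models, every algorithm making at most $2^{\ell/2}$ oracle calls fails with probability $1-o(1)$ on some instance.

(a) Profits and weights receive independent Gaussian noise with $\sigma=\ell^{-3}$, and $n=\ell$.

(b) Profits and weights receive independent noise uniform on $[0,1]$, and $n=\ell^6$.

(c) Only the profits receive independent standard Gaussian noise, and $n=O(\ell^6)$.

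Small integrality gaps for random knapsack problems were established by Lueker [15], and for several constraints by Dyer and Frieze [9]. Beier and Vöcking [1] obtained expected polynomial time for the knapsack problem. Dey, Dubey and Molinaro [6] proved that branch-and-bound is polynomial with high probability on uniformly random packing programs. Borst, Dadush, Huiberts and Tiwari [3] did so for centered Gaussian programs with suitable right-hand sides. These results concern the 0-1 cube, with no matroid constraint.

For arbitrary 0-1 feasible sets, the smoothed *number* of Pareto-optimal solutions is polynomial [17, 5], but this does not say how to find them. The general route to smoothed algorithms passes through pseudopolynomial algorithms [2, 17], and is therefore closed for oracle matroids. In the worst case, MBP with one budget has an approximation scheme with running time exponential in $1/\varepsilon$ [8]. We know of no earlier polynomial bound for solving (1) exactly over arbitrary matroids, even for one budget and identically distributed data. For the special cases above, earlier bounds have better exponents than ours.

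We borrow the idea of closing the gap by random subset sums [15], the conditional independence of nonbasic columns [9], and the use of reduced costs to count branch-and-bound nodes [6, 3]. Two new difficulties arise in a matroid. Many elements of small reduced cost need not give many simultaneous exchanges. Also, the element that leaves a basis depends on which elements have already entered, so the subset sums are not linear.

Section 2 defines the core. Sections 3 and 4 resolve the two difficulties, and Section 5 bounds the core. Theorems 1 and 2 are proved in Sections 6 and 7.

## 2 The core and its reduced costs

Divide all data by $\sigma$. Then $v_e$ has identity covariance and a mean of norm at most $R=\sqrt D/\sigma$. Norms are Euclidean and logarithms are natural.

Let $P$ be the convex hull of the points $v(B)$. For a unit vector $a$, the *depth* of a point $x$ is $h_a(x)=\max_{y\in P}a\cdot(y-x)$. We write $h_a(B)$ for $h_a(v(B))$. Let $F_a$ be the face of $P$ at depth zero.

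**Definition 1** For $\kappa\ge1$, the *gap* in direction $a$ and the *core size* are

$$\gamma_a=\max_{z\in F_a}\min_B|z-v(B)|,\qquad \Xi_\kappa=\max_{|a|=1}\#\{B:h_a(B)\le\kappa\gamma_a\}.$$

**Theorem 3** For fixed $d,\sigma$ and $\kappa,q\ge1$, there is a constant $C$ such that $\mathbb E\,\Xi_\kappa^q\le n^C$ for all matroids and all means.

### 2.1 Properties of a fixed direction

Fix a nonrandom unit vector $a$. Put $r_e=a\cdot v_e$, with mean $\bar r_e$, and let $u_e$ be the projection of $v_e$ on $a^\perp\cong\mathbb R^d$. All the variables $r_e$ and $u_e$ are independent. Ties have probability zero and are ignored.

Let $G(r)$ be the basis maximizing $r$. Put $B_0=G(r)$ and $h=h_a$, and let $N(\Gamma)$ be the number of bases of depth at most $\Gamma$. We use two standard facts about the greedy algorithm.

- **(G1)** An element lies outside $G(r)$ if and only if it is spanned by the elements of larger value. In that case it is spanned by those of them that lie in $G(r)$.
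- **(G2)** Changing one value, or adding one element without increasing the rank, changes $G(r)$ by at most one exchange.

The *reduced cost* $\rho_e$ is the least depth of a basis obtained from $B_0$ by a single exchange involving $e$. It is $\infty$ if there is no such exchange. For $f\notin B_0$ we have

$$\rho_f=\tau_f-r_f,\qquad \tau_f=\min\{r_x:B_0-x+f\text{ is a basis}\}.$$

Passing to the dual matroid with values $-r$ interchanges $B_0$ and its complement, and preserves reduced costs.

**Proposition 1**

(a) A basis $B$ differs from $B_0$ only in elements with $\rho_e\le h(B)$. For all $\beta,\Gamma>0$,

$$\log N(\Gamma)\le2\beta\Gamma+\sum_e\exp(-\beta\rho_e).\tag{3}$$

(b) Given $B_0$ and the values of $r$ on $B_0$, the variables $r_f$, $f\notin B_0$, are independent Gaussians conditioned on $r_f<\tau_f$.

(c) For $\varepsilon>0$ and an integer $j\ge1$, with probability at least $1-2(n\varepsilon)^j$ fewer than $2j$ elements have $\rho_e\le\varepsilon$.

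**Proof** (a) By Brualdi's theorem [4], there is a bijection $\pi:B_0\setminus B\to B\setminus B_0$ such that each $B_0-x+\pi(x)$ is a basis. The depths of these bases sum to $h(B)$. This gives the first claim, and also $\sum_{e\in B\triangle B_0}\rho_e\le2h(B)$. Hence $N(\Gamma)\le e^{2\beta\Gamma}\prod_e(1+\exp(-\beta\rho_e))$.

(b) The basis $B_0$ is optimal exactly when all the inequalities $r_f<\tau_f$ hold.

(c) Fix a set $S$ of $j$ elements. If $S\cap B_0=\emptyset$, then $B_0$ and the thresholds $\tau_f$ are determined by the values outside $S$. Thus the probability that all elements of $S$ lie outside $B_0$ and have reduced cost at most $\varepsilon$ is at most $\varepsilon^j$. Sum over $S$, and repeat in the dual. □

To measure how many exchanges can be made together, we give every element outside the greedy basis a bonus.

**Definition 2** For a fixed $\delta>0$, let

$$\tilde r=r+\delta\mathbf 1_{E\setminus G(r)},\qquad X(r)=G(r)\setminus G(\tilde r),\qquad k(r)=|X(r)|.$$

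The *exchange number* $k(r)$ is also preserved by duality. We will see that the core is small if $k(r)$ is small, and that the gap is small if $k(r)$ is large.

## 3 Few exchanges give a small core

For a worst-case vector $r$, many elements can have small reduced cost although $k(r)=1$. A large parallel class is an example. We first show that this is exponentially unlikely.

**Proposition 2** Let $\delta\le(8\log n)^{-1/2}$ and let $m\ge1$ be an integer. With probability at most $e^{-m}$, we have both $k(r)\le m$ and at least $500m$ elements $f\notin B_0$ with $\rho_f<\delta$.

**Proof** Put

$$F(r)=\{f\notin G(r)\cup G(\tilde r):\rho_f<\delta\},$$

and write $r^S=r+\delta\mathbf 1_S$. We claim that

$$S\cap X(r^S)\ne\emptyset\qquad\text{whenever }\emptyset\ne S\subseteq F(r).\tag{4}$$

Exchanging any element of $S$ into $B_0$ at its reduced cost gives a basis of $r^S$-value greater than $r(B_0)$. No basis avoiding $S$ has such a value. Hence there is an $f\in S\cap G(r^S)$.

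Let $\hat r$ be $r^S$ with the bonus of Definition 2 added. Then $\hat r_f=r_f+\delta=\tilde r_f$. Every $e\in G(\tilde r)$ satisfies $\hat r_e\ge\tilde r_e$. This is clear if $e\in B_0$. Otherwise $e\notin S$, so $e$ stays outside $G(r^S)$ by (G1) and keeps its bonus.

Since $f\notin G(\tilde r)$, it is spanned by elements of $G(\tilde r)$ of larger $\tilde r$-value. These also have larger $\hat r$-value. Thus $f\notin G(\hat r)$, which proves (4).

For $|S|=m$, let $\Omega_S=\{r:k(r)\le m,\ S\subseteq F(r)\}$. We show that each vector $r'$ lies in at most $2^{5m}$ of the translates $\Omega_S+\delta\mathbf 1_S$.

To recover $S$ from $r'=r^S$, start with $r'$ as the current vector. Repeatedly take the first element of $X(\text{current vector})$ that has not yet been asked about, and ask whether it lies in $S$. If it does, lower its value by $\delta$. By (4), the procedure can continue until all $m$ elements are found.

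By (G2), changing one value changes the greedy basis by at most one exchange. It therefore changes the vector with bonuses in at most three coordinates, and brings at most four new elements into $X$. Following the procedure backwards from $r$, we see that at most $k(r)+4m\le5m$ elements are asked about. The answers determine $S$, which gives the bound $2^{5m}$.

Let $\varphi$ be the density of $r$. Then

$$\log\frac{\varphi(r)}{\varphi(r^S)}=\delta\sum_{e\in S}(r_e-\bar r_e)+\frac{m\delta^2}2 .$$

This exceeds $m$ with probability at most $\exp(-m/(8\delta^2))\le n^{-m}$. Changing variables in each $\Omega_S$ gives

$$\sum_{|S|=m}\Pr[\Omega_S]\le e^m2^{5m}+1.$$

On the event in the statement, $|F(r)|\ge499m$, so $r$ lies in at least $499^m$ of the sets $\Omega_S$. The probability of the event is therefore at most $2(32e/499)^m\le e^{-m}$. □

**Proposition 3** For every integer $m_0\ge1$ and every $0<\eta\le1$, there is a constant $A\geq 3$ with the following property. If $T\ge A\log n$ is an integer and $\delta\le1/(A\sqrt{\log n})$, then

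$$\Pr\Big[k(r)\le m_0T\ \text{ and }\ \sum_e\exp(-A\rho_e/\delta)>\eta T\Big]\le8e^{-T}.$$

**Proof** Put $m=m_0T$. By duality it suffices to show that the sum over $f\notin B_0$ exceeds $\eta T/2$, together with $k(r)\le m$, with probability at most $4e^{-T}$. Condition as in Proposition 1(b), and let

$$\Lambda=\sum_{f\notin B_0}\Pr[\rho_f<\delta]$$

under this conditioning.

If $\Lambda\ge1000m$, Chernoff's bound gives at least $500m$ elements with $\rho_f<\delta$, except with probability $e^{-T}$. By Proposition 2, the event that $\Lambda\ge1000m$ and $k(r)\le m$ thus has probability at most $2e^{-T}$.

Suppose now that $\Lambda<1000m$. Put $t_f=\tau_f-\bar r_f$, and distinguish three kinds of elements.

- If $t_f<-1/\delta$, then $r_f-\bar r_f<-1/\delta$. The unconditional probability that at least $\eta T/4$ elements satisfy the last inequality is at most $(ne^{-1/(2\delta^2)})^{\eta T/4}$. This is at most $e^{-T}$ for large $A$.

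- If $t_f>1/\delta$, then $\rho_f\ge1/(2\delta)$ except with conditional probability $2e^{-1/(8\delta^2)}$. Hence $\mathbb E\exp(-A\rho_f/\delta)\le3/n$.

- If $|t_f|\le1/\delta$, the density $\psi$ of $\rho_f$ is proportional to $\exp(-(t_f-x)^2/2)$ on $x>0$. Thus $\psi(x)\le e^{3/2+x/\delta}\psi(x')$ for all $x>0$ and $0<x'<\delta$. Averaging over $x'$ and integrating over $x$ gives $\mathbb E\exp(-A\rho_f/\delta)\le(9/A)\Pr[\rho_f<\delta]$.

The last two kinds contribute a sum of independent variables in $[0,1]$, with mean at most $\nu=9000m/A+3$. This sum reaches $x=\eta T/4$ with probability at most $(e\nu/x)^x$. For large $A$ this is at most $e^{-T}$. □

## 4 Many exchanges close the gap

We begin with a random subset sum result that tolerates a nonlinear correction.

**Proposition 4** For fixed $d,R,U$ there is a constant $C$ with the following property. Let $u_y$, $y\in Y$, be independent Gaussian vectors in $\mathbb R^d$ with identity covariance and means of norm at most $R$. Let $\omega$ be a fixed $\mathbb R^d$-valued function on the subsets of $Y$ with

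$$\omega(\emptyset)=0,\qquad|\omega(Z+y)-\omega(Z)|\le U.$$

Put $s(Z)=u(Z)-\omega(Z)$. Suppose that $0<\varepsilon\le1$, $K\ge C\log(2/\varepsilon)$, $|Y|\ge CK$ and $|t|\le K$. Then, with probability at least $1-e^{-|Y|/C}$, some set $Z$ satisfies $|Z|\le CK$ and $|s(Z)-t|\le\varepsilon$.

**Proof** Positive constants $c$ and implied constants depend only on $d,R,U$. We may assume that $K/\log(2/\varepsilon)$ and $|Y|/K$ are large compared with them.

Choose disjoint sets $Y_1,Y_2,Y_3\subseteq Y$ of size $m=\lfloor|Y|/3\rfloor$. Let $Z$ be an auxiliary random subset of $Y_1$ that contains each element independently with probability $\alpha=K/m\le1/2$. We write $\Pr_Z$ and $\mathbb E_Z$ when only $Z$ is random.

**step 1: Steering.** Put $\lambda=2\sqrt d\,(U+1)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. Except with probability $e^{-cm}$, each of the $2d$ disjoint unit balls around $\pm\lambda\mathbf e_i$ contains $u_y$ for at least $cm$ elements of $Y_2$. Fix such an outcome on $Y_2$, and list these elements for each ball.

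For $\zeta\in\mathbb Z^d$ with $\|\zeta\|_\infty\le cm$, let $S(\zeta)$ contain, for each $i$, the first $|\zeta_i|$ elements of the list for $\operatorname{sign}(\zeta_i)\lambda\mathbf e_i$. Changing $\zeta$ by $\pm\mathbf e_i$ changes $s(Z\cup S(\zeta))$ by $\pm\lambda\mathbf e_i$, up to an error of norm at most $U+1$. The same holds for $\mathbb E_Zs(Z\cup S(\zeta))$.

Let $g$ be $t$ minus the current value of either function. A step in the coordinate where $g$ is largest in absolute value produces a change $\Delta$ with $\Delta\cdot g\ge|g|$ and $|\Delta|\le2\lambda$. If $|g|\ge4\lambda^2$, this reduces $|g|$ by at least $1/2$. So $2|g|$ steps suffice to come within $4\lambda^2$ of $t$. All walks below have total length $O(K)$, and hence stay in the permitted range of $\zeta$.

**step 2: Many sums lie near the target.** Except with probability $e^{-m}$, we have $\sum_{y\in Y_1}|u_y|^2=O(m)$. Then

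$$|\mathbb E_Zs(Z)|\le\alpha\sum_{y\in Y_1}(|u_y|+U)=O(K).$$

For every $\zeta$, the Efron–Stein inequality [10] bounds the total variance of $s(Z\cup S(\zeta))$ by

$$\alpha\sum_{y\in Y_1}(|u_y|+U)^2=O(K).$$

Steer the expectation from $\zeta=0$ to a point $\zeta_0$ where it is within $4\lambda^2$ of $t$. By the inequalities of Chebyshev and Markov, with $\Pr_Z$ at least $1/2$ we have both $|Z|\le4K$ and $|s(Z\cup S(\zeta_0))-t|=O(\sqrt K)$.

Each such $Z$ can be steered to within $4\lambda^2$ of $t$ in $O(\sqrt K)$ further steps. There are $O(K^{d/2})$ possible endpoints. Hence some $\zeta$ with $\|\zeta\|_1=O(K)$ satisfies

$$\Pr\nolimits_Z\big[\,|Z|\le4K,\ |s(Z\cup S(\zeta))-t|\le4\lambda^2\,\big]\ge cK^{-d/2}.\tag{5}$$

**step 3: The sums are spread out.** Divide $\mathbb R^d$ into cubic cells of diameter $\varepsilon$. Fix $\zeta$, an element $y\in Y_3$ and a cell $J$, and put

$$\nu=\Pr\nolimits_Z\big[s(Z\cup S(\zeta)+y)-u_y\in J\big].$$

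This is a function of the vectors on $Y_1$. We bound its moment of order $p=\lfloor m/2\rfloor$.

Take independent copies $Z_1,\dots,Z_p$ of $Z$. Let $\Delta_i$ be the distance from $\mathbf 1_{Z_i}$ to the span of the earlier indicator vectors. Given the sets and $u(Z_1),\dots,u(Z_{i-1})$, the vector $u(Z_i)$ is Gaussian with covariance $\Delta_i^2I$. Therefore

$$\mathbb E\nu^p\le\mathbb E\prod_{i=1}^p\min\{1,(\varepsilon/\Delta_i)^d\}.$$

Given the earlier sets, $\mathbb E\Delta_i^2\ge\alpha(1-\alpha)m/2\ge K/4$. Talagrand's inequality [18] states that a convex 1-Lipschitz function of independent variables in $[0,1]$ deviates from its median by at least $x$ with probability at most $4e^{-x^2/4}$. Applied to $\Delta_i$, as in Tao and Vu [19], it shows that the median is at least $\sqrt K/2-4$. It then gives $\Pr[\Delta_i\le\sqrt K/4]\le e^{-cK}$.

Each factor thus has conditional expectation at most

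$$(4\varepsilon/\sqrt K)^d+e^{-cK}=O(\varepsilon^dK^{-d/2}).$$

By Markov's inequality for $\nu^p$, except with probability $e^{-p}$,

$$\nu=O(\varepsilon^dK^{-d/2}).\tag{6}$$

We apply this to all $\zeta$ in the range $\|\zeta\|_1=O(K)$ of step 2, all $y\in Y_3$, and all cells within distance $4\lambda^2+U$ of $t$. There are $O(K^dm\varepsilon^{-d})\le e^{p/2}$ such triples. So (6) holds for all of them, except with probability $e^{-p/2}$.

**step 4: Hitting the target.** Fix the vectors on $Y_1\cup Y_2$ so that (5) and (6) hold, and take $\zeta$ from (5). For $y\in Y_3$ and each $Z$ counted in (5), the point $s(Z\cup S(\zeta)+y)-u_y$ is now determined. It lies within $4\lambda^2+U$ of $t$.

By (5) and (6), these points occupy at least $c\varepsilon^{-d}$ cells. If $t-u_y$ falls into an occupied cell, the corresponding set $Z\cup S(\zeta)+y$ has size $O(K)$ and its value is within $\varepsilon$ of $t$.

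The values of $u_y$ for which this happens form a set of volume at least $c$ inside a ball of radius $O(1)$ around the origin. So each $y\in Y_3$ succeeds with probability bounded below by a positive constant, independently of the others. All fail with probability at most $e^{-cm}$. □

**Proposition 5** There is an integer $C_1=C_1(d,R)$ with the following property. Let $0<\varepsilon\le1$, $K\ge C_1\log(2/\varepsilon)$, $m\ge C_1K$ and $|t|\le K$. Given any $r$ with $k(r)\ge m$, with probability at least $1-e^{-m/C_1}$ there is a basis $B$ with

$$h(B)\le C_1K\delta,\qquad|u(B)-u(B_0)-t|\le\varepsilon.$$

**Proof** Reveal $u$ on $B_0$. Put $U=R+2\sqrt d$ and

$$X'=\{x\in X(r):|u_x|\le U\}.$$

Each element of $X(r)$ lies in $X'$ independently with probability at least $3/4$. Hence $|X'|\ge m/2$, except with probability $e^{-m/8}$.

Let $M'=M/(B_0\setminus X')$, so that $X'$ is a basis of $M'$. Let $Y$ be the greedy basis of $M'$ for $\tilde r$. Each $x\in X'$ is spanned in $M$ by elements of larger $\tilde r$-value, and this remains true after contraction. Thus $Y$ is disjoint from $B_0$, and $|Y|=|X'|$.

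For $Z\subseteq Y$, let $B(Z)$ consist of $B_0\setminus X'$ and the $\tilde r$-greedy basis of $M'$ restricted to $X'\cup Z$. By (G1), $B(Z)$ contains $Z$. Since $\tilde r(B(Z))\ge\tilde r(B_0)$, we get $h(B(Z))\le\delta|Z|$.

By (G2), $B(Z+y)=B(Z)+y-x$ for some $x\in X'$. The function $\omega(Z)=u(B_0\setminus B(Z))$ therefore satisfies the assumptions of Proposition 4. It does not depend on the vectors $u_y$, $y\in Y$, and

$$u(B(Z))-u(B_0)=u(Z)-\omega(Z).$$

Proposition 4 completes the proof. □

## 5 The size of the core

We now prove Theorem 3. Put $\eta=1/(8q)$. Take $C_1$ from Proposition 5, and take $A$ from Proposition 3 with $m_0=C_1$. Set

$$\theta=\min\Big\{\frac{\eta}{18\kappa AC_1},\ \frac1{10d}\Big\},\qquad j=\lceil4C_1/\theta\rceil .$$

Let $T\ge C_0\log n$ be an integer, where $C_0$ is large compared with all the preceding constants. We show that

$$\Pr[\Xi_\kappa>e^{2\eta T}]\le e^{-T/2}.\tag{7}$$

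Put $K=\theta T$ and $\varepsilon=e^{-K/(2C_1)}$. There is an $L=O(\sqrt T)$ such that all $|v_e|\le L$, except with probability $e^{-T}$. By the choice of $C_0$, we have

$$2jL\le K,\qquad K\ge C_1\log(2/\varepsilon),\qquad 9\kappa n\varepsilon\le\sqrt\varepsilon .$$

Choose the following nonrandom sets:

- an $\varepsilon/(2nL)$-net of unit directions;
- for each net direction, an $\varepsilon$-net of targets in the ball of radius $K$ in its orthogonal complement;
- the scales $\Gamma=2^i\varepsilon\le2jL$, $i\ge0$.

For large $C_0$, each net has at most $\varepsilon^{-2d}$ points, and there are at most $1/\varepsilon$ scales. We require two properties for every net direction.

**(i)** Fewer than $2j$ elements have reduced cost at most $9\kappa\varepsilon$.

By Proposition 1(c), this fails with probability at most $2\varepsilon^{j/2}\le2e^{-T}$.

**(ii)** For every scale $\Gamma$, either $N(9\kappa\Gamma)\le e^{2\eta T}$, or each target $t$ has a basis $B$ with $h(B)\le\Gamma$ and $|u(B)-u(B_0)-t|\le\varepsilon$.

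To see this, put $\delta=\Gamma/(C_1K)$. Since $\delta=O(T^{-1/2})$, Proposition 3 applies when $C_0$ is large. If $k(r)\le C_1T$, that proposition and (3) with $\beta=A/\delta$ give

$$\log N(9\kappa\Gamma)\le18\kappa AC_1K+\eta T\le2\eta T,$$

apart from an event of probability $8e^{-T}$. If $k(r)>C_1T$, Proposition 5 with $m=C_1T$ supplies the basis for each target, except with probability $e^{-T}$.

The total failure probability is at most $(1+11\varepsilon^{-4d-1})e^{-T}$. Since $\varepsilon^{-4d-1}\le e^{T/4}$, this is at most $e^{-T/2}$.

Assume that no failure occurs. Let $a$ be any unit vector, and let $z\in F_a$ attain $\gamma=\gamma_a$. Let $h$, $N$ and $B_0$ refer to a nearest net direction. Since $P$ has diameter at most $2nL$, the depths $h$ and $h_a$ differ by at most $\varepsilon$ on $P$. The number of bases to be bounded is therefore at most $N(\kappa\gamma+\varepsilon)$.

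Every basis mapped into $F_a$ has $h\le\varepsilon$. By (i) and Proposition 1(a), it differs from $B_0$ in fewer than $2j$ elements. As $z$ is a convex combination of the images of such bases,

$$h(z)\le\varepsilon,\qquad\gamma\le|z-v(B_0)|\le2jL\le K.$$

If $\gamma\le8\varepsilon$, then (i) gives $N(\kappa\gamma+\varepsilon)\le4^j\le e^{2\eta T}$.

Otherwise choose a scale with $\gamma/8\le\Gamma<\gamma/4$. Choose also a target within $\varepsilon$ of the projection of $z-v(B_0)$. The second alternative in (ii) would give a basis within $\Gamma+2\varepsilon<\gamma$ of $z$, contrary to the definition of $\gamma$. So the first alternative holds, and

$$N(\kappa\gamma+\varepsilon)\le N(9\kappa\Gamma)\le e^{2\eta T}.$$

This proves (7). With $T_0=\lceil C_0\log n\rceil$ we obtain

$$\mathbb E\,\Xi_\kappa^q\le e^{T_0/4}+\sum_{T\ge T_0}e^{(T+1)/4}e^{-T/2}=n^{O(1)}.\qquad\square$$

## 6 Solving MBP to integer optimality

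Put $\Xi=\Xi_{\sqrt D}$ and $P^-=P-\mathbb R^D_+$. Let $\mathcal A$ be the set of unit outer normals of the facets of $P^-$. These normals are nonnegative.

The edges of a basis polytope are single exchanges. Hence each $a\in\mathcal A$ is orthogonal to $d$ linearly independent vectors taken from the differences $v_e-v_f$ and the coordinate vectors. We can thus compute, up to scaling, a set $\mathcal A'\supseteq\mathcal A$ of $O(n^{2d})$ nonnegative directions.

We say that $B$ *strictly dominates* a point $x$ if $v(B)$ exceeds $x$ in every coordinate.

**Proposition 6** For every $x\in P^-$ there is an $a\in\mathcal A$ such that either $h_a(x)\le\sqrt D\,\gamma_a$, or $x$ is strictly dominated by a basis $B$ with $h_a(B)\le\gamma_a$.

**Proof** Let $\Gamma\ge0$ be largest with $x+\Gamma\mathbf 1\in P^-$. This point lies on a facet, with normal $a$. Then $h_a(x)=\Gamma\,a\cdot\mathbf 1\le\sqrt D\,\Gamma$, so the first alternative holds if $\Gamma\le\gamma_a$.

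Otherwise choose $z\in P$ with $z\ge x+\Gamma\mathbf 1$. Since $a\ge0$, we have $z\in F_a$. Some basis lies within $\gamma_a<\Gamma$ of $z$, and this basis satisfies the second alternative. □

**Proof of Theorem 1(a)** Perform the following steps for $N=1,2,4,\dots$

**step 1** For each $a\in\mathcal A'$, list the $N$ best bases in direction $a$, using Lawler's ranking method [14] with the greedy algorithm on minors. Stop if all bases have been listed. Otherwise let $\beta_a$ be the value of the last listed basis in direction $a$.

**step 2** Form a grid whose values in coordinate $i$ are the $i$-th coordinates of the listed points, together with $-1-\sum_e\|v_e\|_1$. Stop if every grid point of

$$Q=\{x:a\cdot x\le\beta_a\text{ for all }a\in\mathcal A'\}$$

is strictly dominated by a listed basis.

On stopping, return the listed bases that are Pareto-optimal within the list.

For correctness, let $B$ be unlisted, so that $v(B)\in Q$. Round each coordinate of $v(B)$ down to the grid. The resulting point is still in $Q$, so a listed basis strictly dominates it. This basis has grid coordinates, and hence strictly dominates $v(B)$ as well.

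For the running time, suppose that $N>\Xi$. Then for each $a\in\mathcal A$ all bases of depth at most $\sqrt D\,\gamma_a$ are listed, and the last listed basis is deeper. Every $x\in Q$ therefore lies in $P^-$ and has $h_a(x)>\sqrt D\,\gamma_a$ for all $a\in\mathcal A$. By Proposition 6, the algorithm stops.

Its running time is thus polynomial in $n$ and $\Xi$, and Theorem 3 bounds the expectation. If (1) is feasible, some Pareto-optimal basis solves it. □

**Proof of Theorem 1(b)** Under the best-bound rule, a node is split only if its relaxation is feasible and has value at least the integer optimum. We take that optimum to be $-\infty$ if (1) is infeasible.

Let $x\in P$ be the image of the continuous solution at such a node. A basis strictly dominating $x$ would be feasible and better than the optimum, so there is none. By Proposition 6, $h_a(x)\le\sqrt D\,\gamma_a$ for some $a\in\mathcal A$.

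The continuous solution is a convex combination of bases that respect the fixings of the node. One of them has depth at most $\sqrt D\,\gamma_a$. Over all $a\in\mathcal A$ there are at most $|\mathcal A|\,\Xi$ such bases, and nodes on the same level contain disjoint sets of bases.

Hence at most $n|\mathcal A|\,\Xi$ nodes are split. This bound does not involve the budgets or the branching variables, and Theorem 3 applies. □

The proof also locates the optimum. Let $B_0$ have depth zero in a direction $a$, and let $B$ be any basis. By Greene's multiple exchange theorem [12], each $Z\subseteq B\setminus B_0$ has a set $X\subseteq B_0\setminus B$ such that both $B_0-X+Z$ and $B-Z+X$ are bases. Their depths sum to $h_a(B)$, so at least $2^{|B\setminus B_0|}$ bases have depth at most $h_a(B)$.

By Proposition 6, every Pareto-optimal basis is therefore within $\log_2\Xi$ exchanges of a basis that maximizes a nonnegative combination of the objectives. For BBMC in standard form under (2), an expected $O(\log n)$ classes differ from such a greedy choice.

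## 7 Lower bounds

We prove Theorem 2 by adapting the hidden-basis construction of Doron-Arad, Kulik and Shachnai [7]. Hiding a basis from an oracle goes back to Jensen and Korte [13].

Choose an integer $t$ such that the family $\mathcal H$ of $\ell/2$-subsets of $\{1,\dots,\ell\}$ with sum $t$ has at least $\binom{\ell}{\ell/2}/\ell^2$ members. No two members differ by a single exchange. Thus, for each $H\in\mathcal H$, the set $H$ and the $\ell/2$-sets outside $\mathcal H$ are the bases of a sparse paving matroid $M_H$.

The oracles for these matroids differ only on members of $\mathcal H$. For a uniformly random $H$, an algorithm making $2^{\ell/2}$ calls identifies $H$ with probability at most $(2^{\ell/2}+1)/|\mathcal H|=o(1)$.

In each construction below, the numerical data are independent of $H$, and an oracle call can be answered with one call to $M_H$. It suffices to show that an optimal solution reveals $H$ with probability $1-o(1)$. An element of index $i$ has unperturbed profit and weight $i/\ell$. Put $\xi=1/(2\ell^2)$.

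**(a)** Use $M_H$ with budget $(t+\frac12)/\ell$. With probability $1-o(1)$, all noise terms are smaller than $\xi$ in absolute value. The totals of a basis then change by less than $1/(4\ell)$. The feasible bases are those with index sum at most $t$, and $H$ is the unique optimum.

**(b)** Replace each element by $\ell^5$ parallel copies, and keep the budget. With probability at least $1-\ell e^{-\ell/4}$, every index has a copy with weight noise below $\xi$ and profit noise above $1-\xi$.

These copies of $H$ form a feasible basis with profit greater than $(t-\frac14)/\ell+\ell/2$. A feasible basis with any other index set has index sum at most $t-1$. Its profit is at most $(t-1)/\ell+\ell/2$.

**(c)** Replace index $i$ by a class of $2\ell^5+1$ elements. A basis takes $\ell^5$ elements from every class, and one more from each class in some basis of $M_H$.

This defines a matroid. For $e\in B\setminus B'$, exchange within the class of $e$ if $B'$ has at least as many elements there as $B$. Otherwise use an exchange in $M_H$.

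Choose the budget so that the extra elements may have index sum at most $t$. An optimal basis takes the most profitable elements of each class, so an extra element contributes the median profit of its class. By Hoeffding's inequality, each median is within $\xi$ of $i/\ell$ except with probability $e^{-\Omega(\ell)}$. As in (a), the extra elements of an optimal basis then identify $H$. □

## 8 Conclusion

For any fixed number of budgets and any fixed level of Gaussian noise, the core of a budgeting problem has polynomial moments over every matroid. Ranking bases in greedy order, or plain branch-and-bound, can therefore take the place of the dynamic programming used for BBMC. This complements the worst-case proximity bounds for exact matroid problems [11], which require small integer weights.

Two questions remain. Our exponent grows quickly as $\sigma$ decreases, and Theorem 2 leaves room for a bound of the form $f(d,\sigma)\,n^{C(d)}$. Also, Theorem 2(b) uses different means for different projects. Identically distributed uniform data, as in the uncorrelated instances of [16], are covered by neither theorem.
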